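# Optimal Majorizing Sequences for Newton-like Methods in the Maximum Norm, and Applications in Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equations with a nondifferentiable term under the conditions customary for Newton-like methods with outer inverses, with Lipschitz constant $K$ and center-Lipschitz constant $\Lambda\le K$. We introduce a majorizing sequence $\{t_n\}$ that converges whenever these conditions guarantee a solution. In maximum-norm spaces, a clipped Newton-like method has error at most $t^*-t_n$ after $n$ evaluations. For deterministic algorithms and unrestricted dimension, this is the exact minimax error, for every $n$, in two cases: when the derivative is exact, the nondifferentiable term is absent and $K\ge 50\Lambda$; and when $\Lambda=0$. For all parameters with $K\ge10\Lambda$, the corresponding lower bound holds with $K-4\Lambda$ in place of $K$. In an arbitrary Banach space, a Levenberg–Marquardt scheme reaches errors $t^*-t_n\le t^*/4$ with logarithmic overheads. Finally, under Kantorovich's hypotheses, Newton's method is exactly minimax optimal among deterministic algorithms in a nonseparable $\ell_1$ space.

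**AMS (MOS) Subject Classification Codes:** 65J15, 65H10, 65Y20, 49M15

**Keywords:** Newton-like method, outer inverse, center-Lipschitz condition, convergence domain, majorizing sequence, minimax error.

## 1. Introduction

Let $X,Y$ be real Banach spaces and let $D\subseteq X$ be open and convex. We seek a solution of
$$A^{\#}(F(x)+G(x))=0. \tag{1.1}$$
Here $F:D\to Y$ is Fréchet differentiable, $G:D\to Y$ is continuous, and $A^\#$ is a bounded outer inverse of a fixed operator $A_0\in L(X,Y)$, that is, $A^\#A_0A^\#=A^\#$. The usual tool is a Newton-like method
$$x_{n+1}=x_n-A(x_n)^{\#}(F(x_n)+G(x_n)), \tag{1.2}$$
in which $A(x)$ approximates $F'(x)$.

The semilocal theory of (1.2) was developed by Kantorovich [12], Dennis [7], Yamamoto [17], Zabrejko and Nguen [19], and Nashed and Chen [14]. Later work exploits the fact that the center-Lipschitz constant $L$ at the starting point may be far smaller than the Lipschitz constant $K$; see [3, 10]. Argyros and George [2] use this to enlarge the convergence domain of (1.2) and to tighten its majorizing sequences.

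Such improvements raise the question of how far they can go. The condition for *existence* of a solution is classical and does not involve $K$. The modified Newton method converges whenever it holds, but only sublinearly on its boundary. By contrast, the domain obtained in [2] for Newton's method shrinks like $(KL)^{-1/2}$ as $K$ grows. We therefore ask: on the whole existence domain, what is the smallest error that any method can guarantee after $n$ evaluations of $F$, $G$ and $A$?

Our answer is the scalar recursion (2.5). In the notation of Section 2, and assuming $K\ge\Lambda=L+M$, we prove the following.

- In maximum-norm spaces, which are the setting of the examples in [2], an explicit method has error at most $t^*-t_n$ (Theorem 1).
- In these spaces, with unrestricted dimension, no deterministic algorithm has a smaller worst-case error if $M=\mu=0$ and $K\ge50L$, or if $\Lambda=0$. For all parameters with $K\ge10\Lambda$, the lower bound holds with $K$ replaced by $K-4\Lambda$ (Theorem 3).
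- In any Banach space, errors $t^*-t_n\le t^*/4$ are reached with logarithmic overheads (Theorem 2).

For example, in the Newton setting with $K\ge50L$, the best linear rate on the boundary of the existence domain is exactly $\sqrt K/(\sqrt K+\sqrt L)$. Only evaluations are counted. We do not determine the exact minimax error for the remaining parameters, and we do not treat randomized algorithms.

Our lower bounds use the resisting-oracle technique of Nemirovsky and Yudin [15]. Exact minimax results of this kind are known for first-order convex minimization [8] and for derivative-free fixed-point computation in Hilbert space [16]. For methods that use Jacobians or Hessians, the results we know are Euclidean and give orders of growth; see [1, 4, 13, 18] and their references. Jang and Ryu [11] show that derivatives do not improve the worst case over a class of smooth contractions. In agreement with this, our sequence reduces to that of successive approximations as $K\to\infty$.

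Section 2 contains the majorizing sequence and the convergence theorems. Section 3 proves optimality, and Section 4 gives special cases and an example.

## 2. Semilocal convergence analysis

Let $\eta>0$, $K>0$ and $L,M,\ell,\mu_0,\mu_2\ge0$. Put $\mu=\mu_0+\mu_2$ and $\Lambda=L+M$. Throughout we assume
$$K\ge\Lambda,\qquad \ell+\mu<1,\qquad \ell+\mu+\Lambda>0 .$$
Define
$$k(t)=\ell+\mu+\Lambda t,\qquad g(t)=\eta+\int_0^tk(\xi)\,d\xi,\qquad f(t)=g(t)-t, \tag{2.1}$$
and suppose that
$$2\Lambda\eta\le(1-\ell-\mu)^2 . \tag{2.2}$$
Let $t^*$ be the smallest zero of $f$. Then $k<1$ on $[0,t^*)$, and
$$f(t)=(t^*-t)\Big(1-\frac{k(t)+k(t^*)}2\Big). \tag{2.3}$$
For $0\le t\le u$, set
$$W(t,u)=\int_t^u\min\{\mu+Mt+K(\xi-t),\ k(\xi)\}\,d\xi. \tag{2.4}$$

**Lemma 1.** *The recursion*
$$t_0=0,\qquad f(t_{n+1})=W(t_n,t_{n+1}),\qquad t_n<t_{n+1}<t^*, \tag{2.5}$$
*defines a unique sequence, and $t_n\to t^*$.*

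**Proof.** On $[t_n,t^*]$, the function $f$ decreases strictly from a positive value to $0$, while $W(t_n,\cdot)$ increases strictly from $0$. So $t_{n+1}$ exists and is unique. Moreover,
$$f(t_{n+1})\le g(t_{n+1})-g(t_n)=f(t_{n+1})-f(t_n)+t_{n+1}-t_n .$$
Thus $t_{n+1}-t_n\ge f(t_n)$, and the limit is a zero of $f$. ∎

We write $s_n=t_{n+1}-t_n$. The semilocal conditions are as follows.

**(C)** Inequality (2.2) holds, the closed ball $\overline U(x_0,t^*)$ lies in $D$, and for all $x,y$ in this ball,
$$\begin{aligned}
\|A^\#(F(x_0)+G(x_0))\|&\le\eta,\\
\|A^\#(F'(x)-F'(y))\|&\le K\|x-y\|,\\
\|A^\#(F'(x)-A(x))\|&\le M\|x-x_0\|+\mu_0,\\
\|A^\#(G(x)-G(y))\|&\le\mu_2\|x-y\|,\\
\|A^\#(A(x)-A_0)\|&\le L\|x-x_0\|+\ell .
\end{aligned}\tag{2.6}$$

These inequalities are (2.28)–(2.32) of [2], except that [2] takes $A_0=A(x_0)$. Allowing a general $A_0$ enlarges the class when $\ell>0$. Our sharpness statements refer to this larger class.

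Condition (2.2) cannot be weakened. On $\mathbb R$, take $x_0=0$, $A_0=1$, $F+G=-f$, $G(x)=-\mu_2x$ and $A(x)=1-\ell-Lx$. Then (2.6) holds everywhere, and there is no solution if (2.2) fails.

Let $V$ be the range of $A^\#$. It is closed, since $A^\#A_0$ is a projection onto it. On $\mathcal B=\{v\in V:\|v\|\le t^*\}$ define
$$T(v)=v-A^\#(F+G)(x_0+v),\qquad S(v)=\big(I-A^\#A(x_0+v)\big)\big|_V .$$
Then $\|S(v)\|\le\ell+L\|v\|$. One *evaluation* returns $F$, $G$ and $A$ at one point, and hence $T$ and $S$.

The next lemma collects standard facts about majorants; compare [12, 19].

**Lemma 2.** *Suppose that (C) holds.*

*(a) Let $v,h\in V$ satisfy $\|v\|\le t$ and $\|h\|\le s$, where $s>0$ and $t+s\le t^*$. Let $\phi\in V^*$ with $\|\phi\|\le1$. Then $\psi(\xi)=\phi(T(v+\xi h/s))$ is Lipschitz on $[0,s]$, and almost everywhere*
$$|\psi'(\xi)|\le k(t+\xi),\qquad |\psi'(\xi)-\phi(S(v)h)/s|\le\mu+Mt+K\xi .$$

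*(b) For $v,w\in\mathcal B$ we have $\|T(v)\|\le g(\|v\|)$ and*
$$\|T(w)-T(v)\|\le\tfrac12\big(k(\|v\|)+k(\|w\|)\big)\|w-v\|,$$
$$\|T(w)-T(v)-S(v)(w-v)\|\le\big(\mu+M\|v\|+\tfrac K2\|w-v\|\big)\|w-v\| .$$

*(c) $T$ has a unique fixed point $v^*$ in $\mathcal B$. If $\|v\|\le\tau\le t^*$ and $\|T(v)-v\|\le f(\tau)$, then $\|v-v^*\|\le t^*-\tau$.*

**Proof.** The map $T$ is the sum of a $\mu_2$-Lipschitz map and a differentiable map $T_F$. By (2.6),
$$\|T_F'(w)\|\le\ell+\mu_0+\Lambda\|w\|,\qquad\|T_F'(w)-S(v)\|\le\mu_0+M\|v\|+K\|w-v\| .$$
This gives (a), and integration along segments gives (b).

By (b), $\|T(w)-T(v)\|\le g(\tau')-g(\tau)$ whenever $\|v\|\le\tau$, $\|w-v\|\le\tau'-\tau$ and $\tau'\le t^*$. So, for $v$ and $\tau$ as in (c), the sequence $T^i(v)$ is majorized by $g^i(\tau)\uparrow t^*$. It converges to a fixed point within $t^*-\tau$ of $v$. The choice $v=0$, $\tau=0$ gives existence. Any fixed point $w\in\mathcal B$ satisfies $\|T^i(0)-w\|\le t^*-g^i(0)$ by induction, which gives uniqueness. ∎

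Thus $x^*=x_0+v^*$ is the only solution of (1.1) in $x_0+\mathcal B$.

We call $V$ a *maximum-norm space* if it is isometric to $C(\Omega)$ for a compact Hausdorff space $\Omega$. Examples are $\ell_\infty^d$, $C[0,1]$ and $L^\infty$. Scalar functions act on such a space pointwise.

Let $[y]_c=\max\{-c,\min\{y,c\}\}$ and $\omega_n(\xi)=\mu+Mt_n+K\xi$. Define the $1$-Lipschitz scalar function
$$\chi_n(p)=\frac12\int_0^{s_n}\Big(\big[p/s_n+\omega_n(\xi)\big]_{k(t_n+\xi)}+\big[p/s_n-\omega_n(\xi)\big]_{k(t_n+\xi)}\Big)d\xi .$$
The *clipped Newton-like method* starts from $v_0=0$ and sets
$$h_n=\big[T(v_n)-v_n+\chi_n(S(v_n)h_n)\big]_{s_n},\qquad v_{n+1}=v_n+h_n,\qquad x_{n+1}=x_0+v_{n+1}. \tag{2.7}$$
Each step uses one evaluation. If the outer clipping is dropped and $\chi_n$ is replaced by the identity, then (2.7) becomes (1.2), with the outer inverses used in [2, 14].

**Theorem 1.** *Suppose that (C) holds and that $V$ is a maximum-norm space. Then (2.7) is well defined, and for every $n\ge0$,*
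$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x_n-x^*\|\le t^*-t_n .$$

**Proof.** Assume $\|v_n\|\le t_n$ and $\|v_n-v^*\|\le t^*-t_n$, which is true for $n=0$. Since $\|S(v_n)\|\le k(t_n)<1$, the equation for $h_n$ has a unique solution. It satisfies $\|h_n\|\le s_n$, so $\|v_{n+1}\|\le t_{n+1}$.

Apply Lemma 2(a) with $\phi$ a point evaluation and $p=\phi(S(v_n)h_n)$. Then $\psi'(\xi)$ lies between the two clipped numbers in the definition of $\chi_n(p)$. Half their difference is at most $\min\{\omega_n(\xi),k(t_n+\xi)\}$. Hence
$$T(v_n)+\chi_n(S(v_n)h_n)=T(v_{n+1})+R,\qquad\|R\|\le W(t_n,t_{n+1})=f(t_{n+1}).$$
So $v_{n+1}$ is the pointwise projection of $T(v_{n+1})+R$ onto $[v_n-s_n,v_n+s_n]$.

If a real number $y'$ is the projection of $y$ onto $[c-s,c+s]$, then for every real $z$,
$$|y'-z|\le\max\{|c-z|-s,\ |y-z|\}.$$
Indeed, by symmetry we may assume $y'\ge z$, and then either $y'\le y$ or $y'=c-s$.

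Apply this pointwise with $z=v^*=T(v^*)$. Put $E=\|v_{n+1}-v^*\|$ and $\bar k=\frac12(k(t_{n+1})+k(t^*))<1$. Lemma 2(b) gives
$$E\le\max\{t^*-t_{n+1},\ \bar kE+f(t_{n+1})\}.$$
By (2.3), $f(t_{n+1})=(1-\bar k)(t^*-t_{n+1})$. Both alternatives therefore give $E\le t^*-t_{n+1}$. ∎

Pointwise clipping is not available in a general Banach space. There we use steps of Levenberg–Marquardt type, as in Case 4 of [2]. The proof combines Browder's regularization [5] with the implicit iteration of Crandall and Liggett [6].

**Theorem 2.** *Suppose that (C) holds, with $V$ arbitrary, and that $t^*-t_n\le t^*/4$. Then the scheme described in the proof finds a point within $t^*-t_n$ of $x^*$ using at most*
$$C\Big(n+\log_2\frac{t^*}{t^*-t_n}\Big)\log(2+n)$$
*evaluations, where $C$ is an absolute constant.*

**Proof.** Put $\nu=\mu+Mt^*$ and $k^*=k(t^*)$. For $j\ge0$ define
$$\varepsilon_j=2^{-j}t^*,\quad\tau_j=t^*-\varepsilon_j,\quad f_j=f(\tau_j),\quad\delta_j=f_j/\varepsilon_j,\quad w_j=\min\{\nu+\sqrt{Kf_j},\,k^*\}.$$
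By (2.3), $\delta_j=1-k(\tau_{j+1})$, $\delta_{j-1}\le2\delta_j$ and $f_{j-1}\le4f_j$. For $j\ge1$ let
$$\alpha_j=f_j/\tau_j,\quad\beta_j=66(w_j+\delta_j),\quad\rho_j=12f_j/\beta_j,\quad\Psi_j=(1+\alpha_j)I-T .$$
Then $\rho_j\le\varepsilon_j$. Since $\beta_j$ is nonincreasing, we also have $\rho_{j-1}\le4\rho_j$.

*Step 1: an exact sequence.* Let $\mathcal B_j\subset V$ be the closed ball of radius $\tau_{j+1}$ about $0$. On $\mathcal B_j$, the map $T$ is $(1-\delta_j)$-Lipschitz and $\|T(v)\|\le(1+\alpha_j)\tau_{j+1}$. So, for $v\in\mathcal B_j$, the equation
$$(1+\alpha_j+\beta_j)y=\beta_jv+T(y)$$
has a unique solution $y=R_j(v)$ in $\mathcal B_j$.

Put $q_j=\beta_j/(\beta_j+\delta_j)$. The equation shows that $R_j$ is $q_j$-Lipschitz and that
$$\|\Psi_j(R_j(v))\|=\beta_j\|R_j(v)-v\|\le q_j\|\Psi_j(v)\| .$$
Let $m_j$ be the least integer with $q_j^{m_j}\le1/12$, so that $m_j=O(1+w_j/\delta_j)$. Starting from $0$, apply $R_1$ exactly $m_1$ times, then $R_2$ exactly $m_2$ times, and so on.

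We claim that $\|\Psi_j\|\le12f_j$ at the start of stage $j$, and hence $\|\Psi_j\|\le f_j$ at its end. For $j=1$ this follows from $\eta\le4f_1$. For $j\ge2$, the initial value is at most $f_{j-1}+\alpha_{j-1}t^*\le3f_{j-1}\le12f_j$. In particular, the steps of stage $j$ have length at most $\rho_j$.

Since $g(\tau_j)=(1+\alpha_j)\tau_j$, the map $\Psi_j$ has a zero $z_j$ with $\|z_j\|\le\tau_j$. It satisfies $\|T(z_j)-z_j\|\le f_j$, so $\|z_j-v^*\|\le\varepsilon_j$ by Lemma 2(c). Stage $j$ ends within $f_j/\delta_j=\varepsilon_j$ of $z_j$.

*Step 2: the computed sequence.* Replace each application of $R_j$ by an approximation in $\mathcal B_j$ with error at most $\rho_j/(2m_j)$. By induction, the distance to the exact sequence is at most $4\rho_j$ at the start of stage $j$ and at most $5\rho_j$ during it. At the end it is at most $\rho_j/3+\rho_j/2\le\rho_j$. Thus stage $j$ ends within $3\varepsilon_j$ of $v^*$, and each computed point $v$ of the stage satisfies $\|R_j(v)-v\|\le11\rho_j$.

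To approximate $y=R_j(v)$, start from $y_0=v$ and solve the linear equation
$$(1+\alpha_j+\beta_j)\hat y=\beta_jv+T(y_i)+S_i(\hat y-y_i).$$
Here $S_i=S(y_i)$ if $w_j<k^*$, and $S_i=0$ otherwise. Let $y_{i+1}$ be the radial retraction of $\hat y$ onto $\mathcal B_j$.

Suppose $\|y_i-y\|\le11\rho_j$. Since $\|S_i\|\le1$, Lemma 2(b) gives
$$\beta_j\|\hat y-y\|\le\|T(y)-T(y_i)-S_i(y-y_i)\|\le w_j\|y_i-y\| .$$
In the case $w_j<k^*$ we have used $\frac{11}2K\rho_j\le Kf_j/w_j\le\sqrt{Kf_j}$. The retraction at most doubles the distance to $y$. So the error is at least halved by each evaluation, and $\lceil\log_2(22m_j)\rceil$ evaluations suffice.

*Step 3: counting.* Let $J\ge2$ be the largest index with $\tau_J\le t_n$. After stage $J+3$ the error is at most $3\varepsilon_{J+3}<t^*-t_n$.

Fix $1\le j<J$. Let $N_j$ be the number of intervals $[t_i,t_{i+1}]$ that meet $(\tau_j,\tau_{j+1})$. For such an interval, put $t=\max\{t_i,\tau_j\}$ and $s=t_{i+1}-t$. Since $K\ge M$ and $t\ge t^*/2$, and since the integrand in (2.4) is concave,
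$$f_j\ge W(t_i,t_{i+1})\ge W(t,t_{i+1})\ge\tfrac s4\min\{\nu+Ks,\,k^*\}.$$
Hence $sw_j\le6f_j$. As $\tau_{j+1}-\tau_j=\varepsilon_j/2$, it follows that $w_j/\delta_j\le12N_j$.

Now $N_j\le n$ and $\sum_{j<J}N_j\le n+J$. For the last four stages, $w_j/\delta_j\le16\,w_{J-1}/\delta_{J-1}$. Therefore $m_j=O(n)$ and $\sum_{j\le J+3}m_j=O(n+J)$. Since $J\le\log_2(t^*/(t^*-t_n))$, the result follows. ∎

**Remark 1.** If equality holds in (2.2), then $f(u)=\frac\Lambda2(t^*-u)^2$. Since $W(t,u)\ge\frac\Lambda2(u-t)^2$, we get $t^*-t_n\ge2^{-n}t^*$. The bound of Theorem 2 is then $O(n\log(2+n))$.

## 3. Optimality of the majorizing sequence

Consider all problems with $X=Y=D=\ell_\infty^d$, $x_0=0$ and $A_0=A^\#=I$ that satisfy (C). An *algorithm* knows the parameters and makes $n$ evaluations at arbitrary, adaptively chosen points. It then returns a point $\hat x$. All its choices are deterministic. Define
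$$E_n=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{problems}}\|\hat x-x^*\| .$$
Theorem 1 gives $E_n\le t^*-t_n$.

For functions on $\mathbb R^2$ or $\mathbb R^3$, we measure arguments in the maximum norm and gradients in the $\ell_1$ norm. We write $y_+=\max\{y,0\}$ and
$$P(r,a)=\int_0^a(r-|\xi|)_+\,d\xi .$$
Then $\nabla P=([a]_{r_+},(r-|a|)_+)$. So $\|\nabla P\|_1=r_+$, and $\nabla P$ is $3$-Lipschitz.

The next lemma constructs a function that reproduces one step of the recursion.

**Lemma 3.** *Let $0\le t<u<t^*$, $s=u-t$, $K'>0$ and $K'\ge6L$. There is a $C^1$ function $\Theta(r,z,a)$ on $\mathbb R^3$ with the following properties.*

*(a) $\|\nabla\Theta\|_1\le\ell+L|r|$.*

*(b) $\Theta(r,z,0)$ is odd in $z$, and $\partial_a\Theta(r,z,0)=0$.*

*(c) $\displaystyle\Theta(t^*,t^*-u,t^*-t)=\int_t^u\min\{K'(\xi-t),\ell+L\xi\}\,d\xi+\int_u^{t^*}(\ell+L\xi)\,d\xi$.*

*(d) $\nabla\Theta$ is $(K'+4L)$-Lipschitz.*

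*Suppose in addition that $K'\ge50L$, and that $K's\ge\ell+Lu$ or $K's\ge6L(t^*-t)$. Then $\Theta$ can be chosen so that $\nabla\Theta$ is $K'$-Lipschitz.*

**Proof.** If $L=0$, put $\lambda=\min\{K's,\ell\}$ and take
$$\Theta=(\ell-\lambda)z+\int_0^{a_+}\min\{K'\xi,\lambda\}\,d\xi .$$
All assertions are then immediate.

Let $L>0$. Add $\ell/L$ to $r,t,u,t^*$ and divide $\Theta$ by $L$. This reduces the problem to $L=1$, $\ell=0$ and $K'=\kappa\ge6$, provided we prove (a) with the bound $r_+$. Put
$$b=(u-\kappa s)_+\le t,\qquad p=r-b .$$
We take $\Theta=\Theta_1+\Theta_2$.

*The first summand.* Let $c(y)=\min\{y_+,b\}$ and $\Theta_1=\int_0^zc(r-|\xi|)\,d\xi$. This function is odd in $z$, and
$$\partial_z\Theta_1=c(r-|z|),\qquad\partial_r\Theta_1=\operatorname{sgn}(z)\big(c(r)-c(r-|z|)\big).$$
Both derivatives are continuous, piecewise affine and $2$-Lipschitz. Hence $\nabla\Theta_1$ is $4$-Lipschitz. Also $\|\nabla\Theta_1\|_1=c(r)$, and $\Theta_1=bz$ wherever $p\ge|z|$.

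*The second summand.* Consider the following linear forms in $(p,z,a)$, each of norm one:
$$\lambda_1=a,\qquad\lambda_2=\tfrac12(p-z),\qquad\lambda_3=\tfrac12(p+z),\qquad\lambda_4=p .$$
Give them the slopes $c_1=1/\kappa$, $c_2=1/6$, $c_3=1/3$, $c_4=1$. Define
$$\Theta_2=\int_0^\infty\Big(\min_{i\in\mathcal I}(\lambda_i-c_iy)\Big)_+dy .$$
We take $\mathcal I=\{1,2,3,4\}$ if $b>0$ and the additional hypotheses hold; in that case $\kappa\ge50$ and $\kappa s\ge6(t^*-t)$. Otherwise we take $\mathcal I=\{1,4\}$.

Let $I_i$ be the interval of those $y>0$ at which the $i$-th expression is minimal and positive. The slopes are distinct, so its length $|I_i|$ is a continuous piecewise linear function of $(p,z,a)$. Differentiating under the integral gives
$$\nabla\Theta_2=\sum_i|I_i|\,\lambda_i .$$
All the intervals lie in $(0,p)$. Hence $\|\nabla\Theta\|_1\le c(r)+p_+=r_+$, which is (a). They are all empty when $a\le0$, which gives (b).

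*Proof of (c).* Let $(r,z,a)=(t^*,t^*-u,t^*-t)$. The indices $2$ and $3$, when present, do not affect the minimum at this point. Indeed, here $p-z=\kappa s$, so both expressions are at least $\kappa s/2-y/3$. For $y\le\kappa s$, this is at least $\kappa s/6\ge a$. For $y\ge\kappa s$, it is at least $z-(y-\kappa s)=p-y$.

By Fubini's theorem,
$$\Theta_2=\int_0^\infty\big(t^*-\max\{t+y/\kappa,\ b+y\}\big)_+dy=\int_t^{t^*}\min\{\kappa(\xi-t),\ \xi-b\}\,d\xi .$$
By the definition of $b$, the last integrand equals $\min\{\kappa(\xi-t),\xi\}$ on $[t,u]$ and $\xi-b$ on $[u,t^*]$. Adding $\Theta_1=b(t^*-u)$ proves (c).

*Lipschitz constants.* The gradient of $\Theta$ is continuous and piecewise affine. It therefore suffices to bound the Hessian on the open cells of a finite polyhedral partition. Suppose that the nonempty intervals on a cell have indices $i_1<\dots<i_q$. Differentiating their endpoints gives
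$$\nabla^2\Theta_2=\frac{\lambda_{i_q}\otimes\lambda_{i_q}}{c_{i_q}}-\sum_{m<q}\frac{(\lambda_{i_{m+1}}-\lambda_{i_m})^{\otimes2}}{c_{i_{m+1}}-c_{i_m}} .$$
If all the intervals are empty, this Hessian is zero.

For $\mathcal I=\{1,4\}$, its norm is either $\kappa$ or at most $1+4/(1-1/\kappa)\le\kappa$. This proves (d). If $b=0$, then $\Theta_1=0$, so the Lipschitz constant is at most $\kappa$.

Now let $\mathcal I=\{1,2,3,4\}$. If $i_q=1$, then $\lambda_2-c_2y$ and $\lambda_3-c_3y$ are nonnegative at $y=\kappa a>0$. So $p>|z|$, the function $\Theta_1$ is linear there, and $\|\nabla^2\Theta\|=\kappa$.

If $i_q>1$, we use $\|\lambda_i-\lambda_j\|=1$ for distinct $i,j\ge2$. Including the contribution $4$ of $\Theta_1$, we get
$$\|\nabla^2\Theta\|\le4+6+\frac4{1/6-1/50}+6+\frac32<50\le\kappa .$$
This proves the last assertion. ∎

**Theorem 3.** *Suppose that (2.2) holds, and let $n\ge1$.*

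*(a) If $M=\mu=0$ and $K\ge50L$, or if $\Lambda=0$, then*
$$E_n=t^*-t_n .$$

*(b) If $K\ge10\Lambda$, then*
$$t^*-\tilde t_n\le E_n\le t^*-t_n,$$
*where $\{\tilde t_n\}$ is the sequence (2.5) with $K$ replaced by $K-4\Lambda$.*

*The lower bounds already hold in dimension $d=(n+1)^2$.*

**Proof.** Let $\tilde K=K$ in case (a) and $\tilde K=K-4\Lambda$ in case (b). Let $\{\tilde t_i\}$ be the corresponding sequence, and put $K'=\tilde K-M$. Then $K'>0$ and $K'\ge6L$. For $1\le i\le n$, let $\Theta_i$ be given by Lemma 3 with $t=\tilde t_{i-1}$ and $u=\tilde t_i$.

In case (a), we may take $\nabla\Theta_i$ to be $K$-Lipschitz. This is clear if $L=0$ or $Ks\ge\ell+Lu$. Otherwise, (2.3)–(2.5) give
$$\tfrac K2s^2=f(u)\ge\tfrac L2(t^*-u)^2 .$$
Hence $t^*-t\le(1+\sqrt{K/L})\,s\le Ks/(6L)$, and the last assertion of Lemma 3 applies.

*Step 1: a family of problems.* Split $x\in\mathbb R^d$ into blocks $x^{(0)},\dots,x^{(n)}$, each of length $n+1$, with entries $x_{ij}$. Take sign vectors $\sigma_0,\dots,\sigma_n$ and vectors $\varphi_0,\dots,\varphi_{n-1}$ such that
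$$\|\varphi_i\|_1=\langle\varphi_i,\sigma_i\rangle=1 .$$
Put $a_i=\langle\varphi_i,x^{(i)}\rangle$, so that $|a_i|\le\|x\|$. Define maps $N,Q,Z$ by
$$N_{0j}=\sigma_{0j}\big(\eta+\ell a_0+\tfrac L2a_0^2\big),\qquad Q_{0j}=\tfrac12\sigma_{0j}a_0^2,\qquad Z_{0j}=\sigma_{0j}a_0,$$
and, for $1\le i\le n$,
$$N_{ij}=\sigma_{ij}\Theta_i(a_0,\sigma_{ij}x_{ij},a_{i-1}),\qquad Q_{ij}=\sigma_{ij}P(a_0,a_{i-1}),\qquad Z_{ij}=\sigma_{ij}a_{i-1}.$$
The problem is
$$F=I-N-MQ-\mu_0Z,\qquad G=-\mu_2Z,\qquad A(x)=I-N'(x).$$

The operator norm on $\ell_\infty^d$ is the largest $\ell_1$ norm of a row. Hence
$$\|N'(x)\|\le\ell+L\|x\|,\qquad\|Q'(x)\|\le\|x\|,\qquad\|Z\|\le1,\qquad\|F(0)+G(0)\|=\eta .$$
The rows of $F'$ in block $0$ are $\Lambda$-Lipschitz. The other rows have Lipschitz constant at most $K$ in case (a), and at most $K'+4L+3M\le K$ in case (b). So (2.6) holds on all of $\mathbb R^d$.

*Step 2: the solution.* We claim that
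$$x^*_{ij}=\sigma_{ij}(t^*-\tilde t_i). \tag{3.1}$$
At this point $a_i=t^*-\tilde t_i$, and in particular $a_0=t^*$. The equation in block $0$ is $g(t^*)=t^*$.

For $i\ge1$, write $t=\tilde t_{i-1}$ and $u=\tilde t_i$. Lemma 3(c) and the identity $P(t^*,t^*-t)=\int_t^{t^*}\xi\,d\xi$ give
$$\begin{aligned}\sigma_{ij}(N+MQ+\mu Z)_{ij}&=\int_t^u\min\{\mu+Mt+\tilde K(\xi-t),k(\xi)\}\,d\xi+\int_u^{t^*}k(\xi)\,d\xi\\&=f(u)+g(t^*)-g(u)=t^*-u .\end{aligned}$$
Thus (3.1) is a solution of norm $t^*$. By Lemma 2(c), it is $x^*$.

*Step 3: choosing the problem.* Fix an algorithm. Suppose it has chosen the evaluation points $q_1,\dots,q_m$, where $m\le n$. Choose $\varphi_{m-1}$ of $\ell_1$ norm one, orthogonal to block $m-1$ of each of these points. This is possible because the block has length $n+1$. Choose signs $\sigma_{m-1}$ with $\langle\varphi_{m-1},\sigma_{m-1}\rangle=1$.

This rule ensures that $a_i(q_m)=0$ for all $i\ge m-1$, whatever is chosen later. At $q_m$, the blocks $i\le m-1$ of $F$, $G$ and $A$ depend only on choices already made.

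In a block $i\ge m$ we have $a_{i-1}(q_m)=0$, so the entries of $Q$ and $Z$ vanish at $q_m$. By Lemma 3(b), the value and gradient of $N_{ij}$ at $q_m$ are those of $x\mapsto\Theta_i(a_0,x_{ij},0)$. These involve no later choice.

So the $m$-th evaluation can be answered consistently with every continuation. After $n$ evaluations, $\sigma_n$ is still free. Choose it so that $\sigma_{n1}\hat x_{n1}\le0$. Then (3.1) gives $\|\hat x-x^*\|\ge t^*-\tilde t_n$. Theorem 1 supplies the upper bounds. ∎

**Remark 2.** Theorem 3 also holds, for every $n$, in the single space $C[0,1]$. Let $\pi$ be evaluation at $d$ nodes and $\iota$ piecewise linear interpolation. Both maps have norm one, and $\pi\iota=I$. Replace $N,Q,Z$ by $\iota N\pi,\iota Q\pi,\iota Z\pi$. The conditions (2.6) are preserved, and an algorithm for the new problems yields one for the old problems with no larger error.

## 4. Special cases and applications

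We write $e_n=t^*-t_n$.

**Case 1: $K=L+M$.** The minimum in (2.4) is always its first entry, and (2.5) becomes
$$t_{n+1}=t_n+\frac{f(t_n)}{1-\ell-Lt_n}.$$
This is the classical majorizing sequence for (1.2); see [7, 17] and (3.50) of [2].

If also $M=\mu=\ell=0$, we recover Kantorovich's sequence, and Newton's method has error at most $e_n$ in every Banach space [12]. It is well known that this bound is sharp for Newton's method [9]. In fact it is sharp for every deterministic algorithm.

**Proposition 1.** *Let $K=L$, $M=\mu=\ell=0$ and $2L\eta\le1$. Let $X=Y=\ell_1(\Gamma)$, with $\Gamma$ uncountable. For every deterministic algorithm that makes $n\ge1$ evaluations of $F$ and $F'$, there is a quadratic $F$ satisfying (C) on which its error is at least $t^*-t_n$.*

**Proof.** Let $q_1,\dots,q_n$ be the evaluation points and $q_{n+1}$ the output. Put $\Gamma_0=\Gamma$. Once $q_m$ is known, obtain $\Gamma_m$ from $\Gamma_{m-1}$ by removing the countable support of $q_m$ and, if $m>1$, the point $\gamma_{m-1}$. Then pick $\gamma_m\in\Gamma_m$.

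Let $P_m$ be restriction to $\Gamma_m$, let $b_m$ be the unit vector at $\gamma_m$, and put $\xi_m=x(\gamma_m)$. Take $x_0=0$, $A_0=I$ and $F=I-T$, where
$$T(x)=\eta b_1+L\sum_{i=1}^n\xi_i\big(\tfrac12\xi_ib_{i+1}+P_{i+1}x\big)+\tfrac L2\xi_{n+1}^2b_{n+1}.$$
At $q_m$, the terms with index $i\ge m$, including the last term, vanish together with their derivatives. So each answer depends only on choices already made.

The bilinear map $T''$ sends each pair of coordinate vectors to zero or to $L$ times a coordinate vector. Hence $\|T''\|\le L$. Also $T'(0)=0$ and $\|T(0)\|=\eta$, so (C) holds.

We have the identities
$$f(t_i)=\tfrac L2s_{i-1}^2,\qquad s_i=f(t_i)+Lt_is_i,\qquad e_n=f(t_n)+Lt_ne_n+\tfrac L2e_n^2 .$$
They show that $\sum_{i=1}^ns_{i-1}b_i+e_nb_{n+1}$ is a fixed point of $T$. Its norm is $t^*$, so it is $x^*$. The output vanishes at $\gamma_{n+1}$, so the error is at least $e_n$. ∎

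**Case 2: Lipschitz and center-Lipschitz derivative.** Let $A=F'$, $G=0$ and $M=\mu=\ell=0$. The criterion (3.55) of [2] for Newton's method is
$$\tfrac18\big(4L+\sqrt{KL+8L^2}+\sqrt{KL}\big)\eta\le\tfrac12 .$$
Ours is $L\eta\le\frac12$. For $K=10^4L$, the former allows $L\eta$ only up to about $0.0196$.

By (2.3)–(2.5),
$$\sqrt{1-2L\eta}\;e_{n+1}+\tfrac L2e_{n+1}^2\le\tfrac K2(e_n-e_{n+1})^2,$$
with equality for all large $n$. In maximum-norm spaces, the method (2.7) therefore satisfies
$$\|x_n-x^*\|\le t^*\Big(\frac{\sqrt K}{\sqrt K+\sqrt L}\Big)^n$$
on the whole domain. If $L\eta<\frac12$, the error bounds converge quadratically.

If $L\eta=\frac12$, then $e_{n+1}/e_n=\sqrt K/(\sqrt K+\sqrt L)$ for all large $n$. For $K\ge50L$, Theorem 3(a) shows that this is the exact minimax rate. On the same boundary, the modified Newton method has worst-case error asymptotic to $2/(Ln)$.

**Case 3: $L=M=0$.** Here $T$ is a contraction with constant $\ell+\mu$. By Theorem 3(a), the minimax errors in the maximum norm are given exactly by
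$$E_0=\frac\eta{1-\ell-\mu},\qquad(1-\ell-\mu)E_{n+1}=\int_0^{E_n-E_{n+1}}\big(\mu+\min\{K\xi,\ell\}\big)d\xi .$$
If $\mu>0$, then $E_{n+1}/E_n\to\mu/(1-\ell)$. So the linear rate caused by the term $G$ and by the error in $A$ cannot be improved uniformly in the dimension.

If $\mu=0$ and $2K\eta\le\ell^2$, then $Ks_n\le\ell$ for every $n$. The numbers $y_n=KE_n/(2(1-\ell))$ then satisfy
$$y_n=y_{n+1}+\sqrt{y_{n+1}},\qquad y_0=\frac h2,\qquad h=\frac{K\eta}{(1-\ell)^2}.$$
As $h\to\infty$, it therefore takes $(1+o(1))\sqrt{2h}$ evaluations to reach $y_n\le\frac12$. From then on, $y_{n+1}\le y_n^2$.

**Example.** Following [2], let $F(x)=x^3-a$, $G=0$ and $x_0=1$, with $0<a<\frac12$. On $\overline U(1,1-a)$ we have $\eta=(1-a)/3$, $L=3-a$ and $K=2(2-a)$. The criterion (3.55) of [2] requires $a\ge0.4271\ldots$. Condition (2.2) holds for $a\ge2-\sqrt{5/2}=0.4188\ldots$. For these values $t^*\le2\eta<1-a$, so Theorem 1 applies.

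## References

1. K. Antonakopoulos and S. J. Wright, *Accelerated second-order methods for monotone equations under higher-order smoothness*, arXiv:2612.10213 (2026).
2. I. K. Argyros and S. George, *Expanding the convergence domain of Newton-like methods and applications in Banach space*, Punjab Univ. J. Math. **47**(1) (2015) 1–13.
3. I. K. Argyros and S. Hilout, *Weaker conditions for the convergence of Newton's method*, J. Complexity **28** (2012) 364–387.
4. Y. Arjevani, O. Shamir and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program. **178** (2019) 327–360.
5. F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal. **24** (1967) 82–90.
6. M. G. Crandall and T. M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math. **93** (1971) 265–298.
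7. J. E. Dennis, *Toward a unified convergence theory for Newton-like methods*, in Nonlinear Functional Analysis and Applications (L. B. Rall, ed.), Academic Press, 1971, 425–472.
8. Y. Drori, *The exact information-based complexity of smooth convex minimization*, J. Complexity **39** (2017) 1–16.
9. W. B. Gragg and R. A. Tapia, *Optimal error bounds for the Newton–Kantorovich theorem*, SIAM J. Numer. Anal. **11** (1974) 10–13.
10. J. M. Gutiérrez and M. A. Hernández, *Newton's method under weak Kantorovich conditions*, IMA J. Numer. Anal. **20** (2000) 521–532.
11. U. Jang and E. K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947 (2026).
12. L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, Pergamon Press, 1982.
13. R. D. C. Monteiro and B. F. Svaiter, *Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems*, SIAM J. Optim. **22** (2012) 914–935.
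14. M. Z. Nashed and X. Chen, *Convergence of Newton-like methods for singular operator equations using outer inverses*, Numer. Math. **66** (1993) 235–257.
15. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
16. J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. 39th International Conference on Machine Learning, 2022.
17. T. Yamamoto, *A convergence theorem for Newton-like methods in Banach spaces*, Numer. Math. **51** (1987) 545–557.
18. N. Yudin and A. Gasnikov, *Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355 (2026).
19. P. P. Zabrejko and D. F. Nguen, *The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates*, Numer. Funct. Anal. Optim. **9** (1987) 671–684.
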